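\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Hebbian Crosstalk and the Number of Inputs\\ Selected by Symmetry Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent {\bf Purpose.} R\u{a}dulescu and Adams showed that synaptic crosstalk can abolish the segregation of two unbiased, negatively correlated inputs in the linear Oja model. They suggested that crosstalk may limit the wiring obtainable by symmetry breaking, and left open which outcomes a nonlinear rule can produce from inputs that are unbiased at all orders.\\

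\noindent {\bf Methods.} We study the averaged Oja dynamics of one neuron with a Hebbian nonlinearity $f$ and isotropic per-connection crosstalk $b>0$. Its $n$ inputs are bounded and nonnegative, with an arbitrary exchangeable distribution. An input is \emph{selected} if its weight exceeds the smallest weight.\\

\noindent {\bf Results.} For $f(y)=y^p$, with $p\ge2$ and $n$ at least an absolute multiple of $p^4$, we give an explicit criterion for some input distribution to support a stable state with $k\ge 2$ selected inputs. The criterion is necessary and sufficient up to an absolute constant factor. Once $n$ exceeds an absolute multiple of $4^p/p^3$, no distribution can stably select more than one input. If $b\le1$, $p/\log n\to\infty$ and $p=n^{o(1)}$, the largest number $K$ of stably selected inputs satisfies $K+bK^2\sim 2p/\log(n+bn^2)$. For the wider class of positive nondecreasing rules with logarithmic slope at most $p$, which includes saturating rules, we find the exact crosstalk threshold for selecting $k$ inputs, for every $n$ and $k$.\\

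\noindent {\bf Conclusions.} In this model, the wiring that symmetry breaking can maintain has a sharp limit, which no choice of unbiased higher-order correlations can overcome.
\end{abstract}

\section{Introduction}

\subsection{Background}

A Hebbian update intended for one connection may spill onto others. R\u{a}dulescu, Cox and Adams~\cite{RCA} described this ``crosstalk'' by inserting an error matrix $\E$ into the averaged rule of Oja~\cite{Oja}:
$$\dot w=\E\mathbf{C}w-(w^T\mathbf{C}w)\,w,$$
where $w$ is the weight vector and $\mathbf C$ the matrix of second moments of the input. The motivation is an analogy with molecular evolution, where copying errors bound the length of a genome that selection can maintain~\cite{Eigen}.

R\u{a}dulescu and Adams~\cite{RA} examined unbiased inputs, for which any preference of the neuron must come from symmetry breaking. Two inputs with variance $v$ and covariance $c<0$ segregate precisely when the fraction $q$ of each update that reaches its target exceeds $v/(v-c)$. R\u{a}dulescu~\cite{R14} extended this linear analysis to higher dimensions.

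The linear model needs negative correlations, but nonlinear ones do not. Elliott and Shadbolt~\cite{ES} and Elliott~\cite{E03} showed that nonlinear rules with multiplicative normalization can segregate positively correlated afferents. Cox and Adams~\cite{CA} and Elliott~\cite{E12} found bifurcations induced by crosstalk in several nonlinear models.

\subsection{Inputs unbiased at all orders}

The discussion in~\cite[Section 5.1]{RA} raises two related questions. Does crosstalk limit the use of symmetry breaking to build specific wiring? And which outcomes can occur when the inputs are unbiased at all orders? The authors expected that the outcomes would depend on higher-order correlations, possibly in a complicated way.

A limit of this kind must hold for \emph{all} unbiased statistics, since a developing animal generates its own activity and could use the most favorable kind. We take ``unbiased at all orders'' to mean exchangeable, that is, invariant under relabeling of the inputs. We ask how many inputs one neuron can select, when the input distribution is optimized over this class.

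The closest rigorous work we know concerns special distributions. Ocker and Buice~\cite{OB} determined the attractors of power-law Hebbian rules without crosstalk when the input moment tensor is orthogonally decomposable; exchangeable tensors generally are not. If exactly one input is active at a time, the equilibrium equation for $f(y)=y^p$ with integer $p$ is the recursion of the ferromagnetic Potts model on a $p$-ary tree~\cite{Hag}. Its solutions were classified by K\"ulske, Rozikov and Khakimov~\cite{KRK}. For $p=2$ it is also a case of the symmetric replicator--mutator equation of Komarova, Niyogi and Nowak~\cite{KNN}, whose stable asymmetric states have a single dominant type.

\subsection{The model and the main results}

The input $x\in[0,\infty)^n$, $n\ge2$, is a bounded random vector, not almost surely zero. Unless we say otherwise, its law is exchangeable. The weights are positive, the output is $y=w\cdot x$, and $\langle\cdot\rangle$ denotes the average over $x$. The event $x=0$ produces no update and is left out of the averages. With the learning rate absorbed into time, the rule is
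\begin{equation}\label{rule}
\dot w=\E h-\varphi w,\qquad h=\langle x f(y)\rangle,\qquad \varphi=\langle y f(y)\rangle=w\cdot h .
\end{equation}
Here $f:(0,\infty)\to(0,\infty)$ is $C^1$, and its \emph{gain} $g(y)=yf'(y)/f(y)$ satisfies $0\le g\le p$. The choice $f(y)=y$ gives the linear rule above. We call $f(y)=y^p$ the \emph{power rule}.

As in~\cite{RCA,RA}, the matrix $\E$ has diagonal entries $q$ and off-diagonal entries $\epsilon$, with $q>\epsilon>0$ and $q+(n-1)\epsilon=1$. We write
$$\E=\lambda(\mathbf I+b\,\one\one^T),\qquad b=\frac{\epsilon}{q-\epsilon},\qquad \lambda=q-\epsilon=\frac1{1+nb},\qquad B=b+\frac1n .$$
The number $b$ is essentially the per-connection error rate of~\cite{CA}.

Input $i$ is \emph{selected} at $w$ if $w_i>\min_jw_j$. An equilibrium is \emph{stable} if its Jacobian has no eigenvalue with positive real part. It is a \emph{hyperbolic attractor} if all eigenvalues have negative real part. Our upper bounds therefore cover arbitrarily small weight differences and marginal stability, while our constructions give hyperbolic attractors.

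For $2\le k<n$ and $t\ge0$, put
$$D(t)=k+b(k+t)^2+\frac{t^2}{n-k},\qquad
\Gamma_k=\max_{\substack{t=0,1,2,\dots\\ D(t)\le4p}}\ \frac{(t+1)\,D(t)}{np}\left(1-\frac1{D(t)}\right)^{-p},$$
with $\Gamma_k=0$ if no $t$ qualifies.

\begin{thm}[Selection criterion]\label{main}
There is an absolute constant $C_0$ such that the following holds for the power rule with real $p\ge2$, for $n\ge C_0p^4$, $b>0$ and $2\le k<n$.
\begin{enumerate}[i.]
\item If some exchangeable input law has a stable equilibrium with exactly $k$ selected inputs, then $\Gamma_k\ge10^{-5}$.
\item If $\Gamma_k\ge50$, then some exchangeable input law has a hyperbolic attractor with exactly $k$ selected inputs. One may take $x$ to be the indicator of a uniformly random set of $k+t$ inputs, where $t$ attains the maximum in $\Gamma_k$.
\end{enumerate}
\end{thm}

\begin{corol}[Single selection]\label{single}
There are absolute constants $c_1,C_1>0$ such that, for the power rule with $p\ge2$ and $n\ge C_0p^4$:
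\begin{enumerate}[i.]
\item If $n+\min(b,1/p)\,n^2\ge C_14^p/p^3$, then for every exchangeable law, every stable equilibrium has at most one selected input.
\item If $b\le1/p$ and $n+bn^2\le c_14^p/p^3$, then some exchangeable law has a hyperbolic attractor with two selected inputs.
\end{enumerate}
\end{corol}

\begin{corol}[Capacity]\label{capacity}
For the power rule, let $K=K(n,p,b)$ be the largest number of selected inputs over all exchangeable laws and all their stable equilibria. Let $n\to\infty$ with $p/\log n\to\infty$, $\log p/\log n\to0$ and $0<b\le1$. Then
\begin{equation}\label{law}
K+bK^2=(1+o(1))\,\frac{2p}{\log(n+bn^2)} .
\end{equation}
\end{corol}

Section 2 derives two inequalities that hold for every exchangeable law. Section 3 applies them to the power rule. Section 4 gives exact crosstalk thresholds for the whole class of rules with gain at most $p$, and Section 5 interprets the results. The longer proofs are in the appendices.

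\section{Linear analysis of the $n$-dimensional dynamics}

\subsection{Equilibria and their stability}

Let $N=w^T\E^{-1}w$. Along a trajectory of (\ref{rule}),
\begin{equation}\label{basic}
\dot N=2\varphi(1-N),\qquad \frac{d}{dt}\log\frac{w_i}{w_j}=\frac{(\E h)_j}{w_i}\left[\frac{(\E h)_i}{(\E h)_j}-\frac{w_i}{w_j}\right].
\end{equation}
Since $(\E h)_i/(\E h)_j\le1+1/b$, every trajectory stays in a compact subset of the open positive cone, and $N\to1$. A point $w$ is an equilibrium iff $N=1$ and $\E h$ is proportional to $w$.

At an equilibrium, define
$$m=\frac{h}{\sum_lh_l},\qquad \omega=m+b\one,\qquad z=\omega\cdot x,\qquad \nu[G]=\frac{\langle G(x)f(y)\rangle}{\sum_lh_l}.$$
Thus $m$ is a probability vector with positive entries, which records each input's share of the Hebbian update. The equilibrium equation gives $w=c\,\omega$ with $c=\lambda\sum_lh_l/\varphi$, so $w$ and $m$ have the same ordering. Also
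$$\nu[x]=m,\qquad Y:=\nu[z]=\|m\|^2+b\ge B .$$
Finally, let
$$Q(v)=v^T(\mathbf I+b\one\one^T)^{-1}v=\|v\|^2-\epsilon\,(v\cdot\one)^2 .$$
The associated bilinear form satisfies $Q(v,\omega)=v\cdot m$, and hence $Q(\omega)=Y$.

\begin{lemma}\label{stab}
An equilibrium is stable iff
\begin{equation}\label{S0}
\nu\big[g(y)\,(v\cdot x)^2/z\big]\le Q(v)\qquad\text{for all } v\perp m .
\end{equation}
It is a hyperbolic attractor iff the inequality is strict for all such $v\ne0$. If it is stable and $g\ge p_0>0$, then for every $v\in\mathbb R^n$,
\begin{equation}\label{S1}
p_0\,\nu\big[(v\cdot x)^2/z\big]\le Q(v)+(p_0-1)\,\frac{(v\cdot m)^2}{Y}.
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian is $\mathbf J=\E\HH-w(h+\HH w)^T-\varphi\mathbf I$, where
$$\HH=\langle xx^Tf'(y)\rangle=(\varphi/\lambda)\,\nu[g\,xx^T/z].$$
By (\ref{basic}), the ellipsoid $N=1$ is invariant, with transverse eigenvalue $-2\varphi$. Since $\E^{-1}w=h/\varphi$, its tangent space at $w$ is $m^\perp$. For $v,v'\in m^\perp$ we have $v'^T\E^{-1}\mathbf Jv=v'^T(\HH-\varphi\E^{-1})v$. So $\mathbf J$ is self-adjoint on $m^\perp$ for the inner product $\E^{-1}$, with quadratic form $(\varphi/\lambda)\big(\nu[g(v\cdot x)^2/z]-Q(v)\big)$. This proves the first two claims.

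For the last, apply (\ref{S0}) to $\tilde v=v-(v\cdot m)\omega/Y\in m^\perp$. Replacing $v$ by $\tilde v$ lowers each of $\nu[(v\cdot x)^2/z]$ and $Q(v)$ by $(v\cdot m)^2/Y$.
\end{proof}

\subsection{Two inequalities for a single input}

To each input we attach three numbers:
$$u_i=\frac{\min_jm_j}{m_i},\qquad \rho_i=\frac{m_i^2}{Y},\qquad \beta_i=\nu[x_i^2/z].$$
Note that $\sum_i\rho_i<1$. The number $\beta_i$ depends on the unknown higher-order statistics. Stability bounds it from above and exchangeability bounds it from below, so it can be eliminated.

\begin{lemma}\label{two}
Suppose $1<p_0\le g\le p$. At a stable equilibrium, for every $i$,
\begin{equation}\label{twoineq}
\beta_i\le\rho_i+\frac{1-\rho_i}{p_0},\qquad\qquad u_i^{1/p}\ge1-(1-u_i)\beta_i .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is (\ref{S1}) with $v=e_i$, since $Q(e_i)\le1$.

For the second, let $m_j$ be minimal and put $\Delta=m_i-m_j$. Exchanging $x_i$ and $x_j$ turns $z$ into $z'=z-\Delta(x_i-x_j)\ge z-\Delta x_i>0$. The bounds on the gain show that $f$ is nondecreasing and that $f(ay)\ge a^pf(y)$ for $0<a\le1$. By exchangeability,
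$$m_j=\nu\left[x_i\,\frac{f(cz')}{f(cz)}\right]\ge\nu\left[x_i\Big(1-\frac{\Delta x_i}{z}\Big)^p\right]\ge m_i\Big(1-\frac{\Delta\beta_i}{m_i}\Big)^p .$$
The last step is Jensen's inequality for the probability measure $x_i\nu/m_i$.
\end{proof}

This already limits every supralinear rule, in every dimension.

\begin{thm}[Contrast bound]\label{contrast}
Suppose $1<p_0\le g\le p$. For every $n$, every exchangeable law and every stable equilibrium, the $k$-th largest weight $w_{(k)}$ satisfies
$$\frac{w_{(k)}}{\min_jw_j}\le\left[\Big(1-\frac1{p_0}\Big)\Big(1-\frac1{k+bk^2}\Big)\right]^{-p}.$$
\end{thm}

\begin{proof}
Let $i$ carry the $k$-th largest weight. Then $m_i\le1/k$ and $Y\ge km_i^2+b$, so $\rho_i\le1/(k+bk^2)$. By (\ref{twoineq}), $u_i^{1/p}\ge1-\beta_i\ge(1-1/p_0)(1-\rho_i)$. The weight ratio is at most $1/u_i$.
\end{proof}

\noindent{\bf Remark.} The bound survives weak bias. Suppose that exchanging any two inputs changes the probability of each event by a factor of at most $A$. The displayed estimate for $m_j$ then loses a factor $A$, and so does Theorem~\ref{contrast}.

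\section{The power rule}

In this section $f(y)=y^p$ with $p\ge2$, except in Proposition~\ref{quad}.ii.

\subsection{Selected inputs and the rest}

The binomial series gives, for $0<u<1$,
$$\frac{1-u^{1/p}}{1-u}\ge\frac1p+\frac{(p-1)(1-u)}{2p^2}.$$
Combining this with (\ref{twoineq}) for $p_0=p$, we find that every selected input of a stable equilibrium satisfies
\begin{equation}\label{gap}
\beta_i\ge\frac1p,\qquad \rho_i\ge\frac{1-u_i}{2p}.
\end{equation}
Since $\min_jm_j\le1/n$ and $Y\ge1/n$, the inputs fall into two classes:
\begin{equation}\label{classes}
m_i>\frac2n\ \Longrightarrow\ u_i<\frac12,\ \ \rho_i>\frac1{4p};\qquad\qquad
m_i\le\frac2n\ \Longrightarrow\ \rho_i\le\frac4n,\ \ 1-u_i\le\frac{8p}n .
\end{equation}
The first class has fewer than $4p$ members. For large $n$, the weights in the second class are nearly equal. In Appendix 2 we show that they are exactly equal.

\begin{prop}\label{equal}
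If $C_0$ is a large enough absolute constant and $n\ge C_0p^4$, then the selected inputs of a stable equilibrium are exactly those with $m_i>2/n$.
\end{prop}

\subsection{The selection criterion}

Theorem~\ref{main} is proved in Appendices 3 and 4. Its form can be understood as follows. Suppose that the patterns which dominate plasticity activate the $k$ selected inputs and $t$ others. Each selected input then supplies about a fraction $1/D(t)$ of the output. Replacing it by an unselected input lowers $f(y)$ by a factor close to $(1-1/D(t))^p$. However, patterns of the second kind are about $n/(t+1)$ times as common. The first effect must outweigh the second, and stability demands an extra margin of order $p/D(t)$. Part \emph{i.} of the theorem says that no exchangeable law improves on this mechanism by more than a constant factor.

In two cases, single selection holds with no restriction on $n$ (see Appendix 1).

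\begin{prop}\label{quad}
For every $n\ge2$ and $b>0$, a stable equilibrium has at most one selected input in each of the following cases:
\begin{enumerate}[i.]
\item $f(y)=y^2$, with any exchangeable law;
\item $f$ is strictly convex with bounded gain, and the $x_i$ are independent Poisson counts given a common bounded random rate, not almost surely zero.
\end{enumerate}
\end{prop}

\subsection{Conclusions: long-term behavior of the power rule}

The results on equilibria describe almost all trajectories, by the following standard consequence of the gradient structure (see Appendix 1).

\begin{prop}\label{conv}
For the power rule, every positive trajectory converges to an equilibrium. For Lebesgue-almost every initial state, the limit is stable.
\end{prop}

\noindent{\bf Fixed exponent.} \emph{Let $n$ exceed a suitable absolute multiple of $4^p/p^3$ (which also ensures $n\ge C_0p^4$). For every exchangeable law and every $b>0$, almost every trajectory ends either with equal weights, or with one larger weight and $n-1$ identical smaller ones.}

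\vspace{2mm}
\noindent{\bf Growing exponent.} \emph{In the regime of Corollary~\ref{capacity}, almost every trajectory ends with at most $K$ selected inputs, where $K$ obeys (\ref{law}). For a suitable law, an open set of trajectories ends with $(1-o(1))K$ selected inputs.}

\vspace{2mm}
\noindent Corollaries~\ref{single} and~\ref{capacity} are deduced from Theorem~\ref{main} in Appendix 5.

\section{Alternative models: all rules of bounded gain}

If $f$ saturates, the lower bound on the gain is lost, and so is the first inequality in (\ref{twoineq}). Many inputs can then be selected, and crosstalk becomes the limiting factor. For $p>1$ and $1\le k<n$, define
$$\psi_k(r)=\frac{r^p-r}{(r-1)(n-k+kr^p)},\qquad b_k=\sup_{r>1}\psi_k(r).$$
For integer $p$ and $k\le n/2$, the numbers $1+1/b_k$ are the critical Potts parameters of~\cite{KRK}. The next theorem shows that these known values are extremal over all rules and all unbiased inputs. The use of the largest weight ratio in part \emph{ii.} follows Birkhoff~\cite{Bir}.

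\begin{thm}[Exact thresholds]\label{thresh}
Let $p>1$, $1\le k<n$, and consider rules with $0\le g\le p$.
\begin{enumerate}[i.]
\item If $b>b_k$, no such rule and no exchangeable law has an equilibrium with $k$ or more selected inputs. If $b<b_k$, some such rule and law have a hyperbolic attractor with exactly $k$ selected inputs.
\item If $b>b_1$, every positive trajectory converges to the equal-weight equilibrium. Here the law need only be invariant under a transitive group of permutations of the inputs.
\item If $b>(p-1)/n$, the equal-weight equilibrium is a hyperbolic attractor for every such rule and exchangeable law. If $b<(p-1)/n$, it is unstable for some of them.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{i.} Suppose at least $k$ inputs are selected. Let $m_i$ be the $k$-th largest share and $m_j$ the smallest. Put $R=w_i/w_j$ and $m_i/m_j=r^p$, so that $r>1$. Exchanging $x_i$ and $x_j$ changes $y$ by a factor of at most $R$. Hence $h_i\le R^ph_j$, that is, $r\le R$. Also $1/m_j\ge n-k+kr^p$. Therefore
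\begin{equation}\label{ratio}
r-1\le R-1=\frac{r^p-1}{1+b/m_j}\le\frac{r^p-1}{1+b(n-k+kr^p)},
\end{equation}
which rearranges to $b\le\psi_k(r)$.

Conversely, choose $r>1$ with $b<\psi_k(r)$. Let $m$ be the probability vector proportional to $(r^p,\dots,r^p,1,\dots,1)$, with $k$ large entries, and scale $m+b\one$ to a vector $w$ with $N=1$. The last inequality of (\ref{ratio}) is now an equality, and $b<\psi_k(r)$ gives $R=w_1/w_n>r$. So there is a $C^1$ function $f$ with gain in $[0,p]$ that equals $1$ near $w_n$ and $r^p$ near $w_1$. Let $x$ be uniform on $\{e_1,\dots,e_n\}$. Then $h$ is proportional to $m$, so $w$ is an equilibrium. The left side of (\ref{S0}) vanishes, so $w$ is a hyperbolic attractor.

\emph{ii.} Now let $R=\max_iw_i/\min_iw_i$ along a trajectory, and $T=\max_ih_i/\min_ih_i$. Any permutation of $x$ changes $y$ by a factor of at most $R$, so transitivity gives $T\le R^p$. For all $i,j$,
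$$\frac{(\E h)_i}{(\E h)_j}\le1+\frac{T-1}{1+b(n-1+T)}\le1+\frac{R^p-1}{1+b(n-1+R^p)} .$$
When $R>1$, the right side is less than $R$, because $b>\psi_1(R)$. By (\ref{basic}) and compactness, for each $\eta>0$ the upper right derivative of $\log R$ is bounded by a negative constant while $R\ge1+\eta$. Thus $R\to1$, and we already know that $N\to1$.

\emph{iii.} At equal weights, $z=B\sum_ix_i$. For $v\perp\one$, the Cauchy--Schwarz inequality gives
$$\nu[g\,(v\cdot x)^2/z]\le\frac pB\,\nu\Big[\sum_iv_i^2x_i\Big]=\frac{p}{1+nb}\,Q(v).$$
Equality holds for the power rule with $x$ uniform on $\{e_1,\dots,e_n\}$. Apply Lemma~\ref{stab}.
\end{proof}

\noindent{\bf Remark.} For $p=2$ and $k\le n/2$, one has $b_k=1/(2\sqrt{k(n-k)})$. For fixed $p>1$ and $n/k\to\infty$, the maximum of $\psi_k$ occurs at $kr^p\sim(p-1)n$, and
\begin{equation}\label{eigen}
b_k\sim\frac{(p-1)^{1-1/p}}{p}\;n^{-1/p}\,k^{-(1-1/p)} .
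\end{equation}
For $n\ge3$, the function $\psi_1$ initially increases from $\psi_1(1^+)=(p-1)/n$, so $b_1>(p-1)/n$. By (\ref{ratio}), segregated equilibria keep a weight ratio bounded away from $1$ as $b$ rises to $b_1$. Their disappearance at that threshold is therefore discontinuous.

\section{Discussion}

\subsection{How much wiring can symmetry breaking specify?}

A state with $k$ selected inputs has between $\binom nk$ and $n^k$ distinct relabelings. The logarithm of this number measures the information created when the neuron settles on one of them. In the regime of Corollary~\ref{capacity}, its largest value is asymptotic to $K\log n$. For $b\le1/n$ this is $(2+o(1))p$ nats, so the limit comes from the nonlinearity. When $bp/\log n\to\infty$, it falls to $(1+o(1))\sqrt{p\log n/b}$, and crosstalk controls the loss.

For saturating rules, (\ref{eigen}) plays the role of Eigen's bound on the product of error rate and genome length~\cite{Eigen}. The length is replaced by $k^{1-1/p}n^{1/p}$. Starting segregation from nearly equal weights requires $b\le(p-1)/n$, while maintaining one selected input tolerates $b$ of order $n^{-1/p}$. For large $n$, creating a wiring pattern thus needs much more accuracy than keeping it.

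\subsection{Pairwise correlations}

The linear model suggests that strong negative correlations may be needed to resist crosstalk~\cite{RA}. For the power rule they are not. Given a law of $x$, present $\eta^{-1/(p+1)}x$ with probability $\eta$, and otherwise present $\eta'\one$ or $0$ with equal probabilities. Let $\eta,\eta'\to0$ with $\eta^{(p-1)/(p+1)}=o(\eta'^2)$. All pairwise correlation coefficients then tend to $1$, while the vector field converges to the original one in $C^1$ on compact sets. Hyperbolic attractors persist, with their symmetries. So the states of Theorem~\ref{main}.ii can be realized with almost perfectly correlated inputs, in agreement with the findings of~\cite{ES,E03} for other rules.

\subsection{Scope of the model}

Our results concern one neuron, averaged dynamics and isotropic crosstalk. Rules with a hard threshold or a change of sign, such as the BCM rule, are not covered. Exchangeability excludes spatially structured activity, although Theorem~\ref{thresh}.ii allows translation-invariant activity on a periodic array. We have not optimized the absolute constants, nor the condition $n\ge C_0p^4$. For small networks the useful statements are Theorems~\ref{contrast} and~\ref{thresh} and Proposition~\ref{quad}, which hold for every $n$.

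\section{Conclusion}

For one Hebbian neuron with nonnegative exchangeable inputs, the limit on symmetry breaking anticipated in~\cite{RA} exists and can be computed. A fixed power rule with $p\ge2$ and sufficiently many inputs selects at most one of them, whatever their higher-order correlations. Steeper power rules can select more, as described by Theorem~\ref{main} and (\ref{law}). Saturating rules can also select more, up to the exact crosstalk thresholds $b_k$.

\section*{Appendix 1. Two short proofs}

\begin{proof}[Proof of Proposition~\ref{quad}]
The claim is trivial for $n=2$, so let $n\ge3$ and let $w$ be an equilibrium with unequal weights. In each case we find a strictly convex function $\Psi$ such that $h_i=\Psi(w_i)$ for all $i$, and
$$(e_i-e_l)^T\HH(e_i-e_l)=2\Psi'(w_i)\qquad\text{whenever } i\ne l,\ w_i=w_l .$$
This suffices. The equilibrium equation reads $\Psi(w_i)=(\varphi/\lambda)w_i-b\sum_lh_l$. So the weights take two values, and $\Psi'>\varphi/\lambda$ at the larger one. If two inputs $i,l$ share that value, then $v=e_i-e_l$ violates (\ref{S0}).

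\emph{i.} Put $S=\sum_iw_i$ and
$$a_0=\langle x_1x_2x_3\rangle,\qquad a_1=\langle x_1^2x_2\rangle-a_0,\qquad a_2=\langle x_1^3\rangle-a_0-3a_1 .$$
Expanding $\langle x_iy^2\rangle$ and $\HH$ gives both identities, with
$$\Psi(s)=a_2s^2+2a_1Ss+a_1\|w\|^2+a_0S^2 .$$
It remains to show $a_2>0$. Exchangeability and the AM--GM inequality give $a_1\ge0$ and $a_2+3a_1\ge0$. Summing the equilibrium equation, we get
$$\varphi S=\sum_ih_i=(a_2+na_1)\|w\|^2+(2a_1+na_0)S^2\ge2a_1S^2 .$$
For $w_i\ne w_j$ we then have $2a_1S+a_2(w_i+w_j)=\varphi/\lambda>\varphi\ge2a_1S$, so $a_2>0$.

\emph{ii.} These inputs are unbounded, but $f$ grows at most polynomially, so all averages are finite and Lemma~\ref{stab} still applies. Let $\mu$ be the random rate. The Poisson identity $\langle x_iG(x)\rangle=\langle\mu\,G(x+e_i)\rangle$ gives $h_i=\Psi(w_i)$, with $\Psi(s)=\langle\mu f(y+s)\rangle$ strictly convex. For $w_i=w_l=s$ it also gives $\langle x_i(x_i-1)f'(y)\rangle=\langle x_ix_lf'(y)\rangle$. Hence $\langle(x_i-x_l)^2f'(y)\rangle=2\langle x_if'(y)\rangle=2\Psi'(s)$.
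\end{proof}

\begin{proof}[Proof of Proposition~\ref{conv}]
By homogeneity, $\hat w=w/\sqrt N$ satisfies
$$\dot{\hat w}=N^{(p-1)/2}\big[\E h(\hat w)-\varphi(\hat w)\hat w\big].$$
Up to a change of time, this is the gradient flow of $\langle y^{p+1}\rangle/(p+1)$ on the ellipsoid $N=1$, in the metric $\E^{-1}$. The potential extends holomorphically to $\{\operatorname{Re}w_i>0\text{ for all }i\}$. A trajectory of an analytic gradient flow that stays in a compact set converges~\cite{Loj}. So $\hat w$ converges, and hence so does $w$.

By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, an equilibrium with a positive eigenvalue has a neighborhood such that all forward orbits remaining in it lie on a submanifold of positive codimension. Countably many such neighborhoods cover the unstable equilibria. The initial states that converge to them thus lie in countably many preimages of null sets under the flow maps, and form a null set.
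\end{proof}

\section*{Appendix 2. Equality of the weak weights}

\begin{proof}[Proof of Proposition~\ref{equal}]
Let $L=\{l:m_l\le2/n\}$ and $M=|L|>n-4p$. Let $i$ and $j$ have the largest and smallest shares in $L$, and suppose that $\Delta=m_i-m_j>0$. Let $\bar m$ be the mean share over $L$. By (\ref{classes}),
\begin{equation}\label{eta}
0<\eta:=\Delta/\bar m\le16p/n .
\end{equation}
We take $C_0$ so large that $M-1\ge24p$ and $\frac12\le(1-\eta)^p\le(1+\eta)^p\le2$. All constants in $O(\cdot)$ below are absolute.

\vspace{2mm}
\noindent\emph{A symmetric reference measure.} Put $\delta_l=m_l-\bar m$ for $l\in L$, and $\delta_l=0$ otherwise. Let $\bar z=z-\delta\cdot x$ and $\xi=\delta\cdot x/\bar z$. Then $\bar z\ge\bar m\sum_{l\in L}x_l$, so $|\xi|\le\eta$. The measure $\bar\nu=(1+\xi)^{-p}\nu$ has density proportional to $\bar z^p$ with respect to the input law. It is therefore invariant under permutations of $L$. For distinct $l,l',l''\in L$, set
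$$S_1=\bar\nu[x_l],\qquad S_2=\bar\nu[x_l^2/\bar z],\qquad S_{11}=\bar\nu[x_lx_{l'}/\bar z],$$
$$S_3=\bar\nu[x_l^3/\bar z^2],\qquad S_{21}=\bar\nu[x_l^2x_{l'}/\bar z^2],\qquad S_{111}=\bar\nu[x_lx_{l'}x_{l''}/\bar z^2],$$
and $\kappa=S_3-3S_{21}+2S_{111}$. For vectors $v,v',v''$ supported on $L$ with zero sum, invariance gives $\bar\nu[v\cdot x]=0$ and
\begin{equation}\label{mom}
\bar\nu\left[\frac{(v\cdot x)(v'\cdot x)}{\bar z}\right]=(S_2-S_{11})\,v\cdot v',\qquad
\bar\nu\left[\frac{(v\cdot x)(v'\cdot x)(v''\cdot x)}{\bar z^2}\right]=\kappa\sum_lv_lv'_lv''_l .
\end{equation}
Write $\alpha=p(S_2-S_{11})-1$ and $\gamma=p(p-1)\kappa/2$.

\vspace{2mm}
\noindent\emph{The cubic coefficient is positive.} We have $S_1\le2\bar m$ and $S_2\le S_1/\bar m\le2$. Input $i$ is selected, so (\ref{gap}) gives $S_2\ge\beta_i/2\ge1/(2p)$. By Cauchy--Schwarz, $S_3\ge S_2^2/S_1\ge S_2/(4p\bar m)$. Summing over $l'$ gives $(M-1)S_{21}\le S_2/\bar m$. Hence
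\begin{equation}\label{gam}
\kappa\ge\frac{S_2}{8p\bar m}\ge\frac1{16p^2\bar m},\qquad \gamma\ge\frac1{64\bar m}.
\end{equation}

\noindent\emph{Equilibrium.} Expand $\Delta=\bar\nu[(x_i-x_j)(1+\xi)^p]$ to second order in $\xi$. By (\ref{mom}),
$$\Delta=(1+\alpha)\Delta+\gamma(\delta_i^2-\delta_j^2)+O(p^3\eta^3\bar m).$$
Dividing by $\Delta=\delta_i-\delta_j=\eta\bar m$ gives
\begin{equation}\label{eq1}
\alpha+\gamma(\delta_i+\delta_j)=O(p^3\eta^2).
\end{equation}

\noindent\emph{Stability.} Apply (\ref{S1}) to $v=e_i-M^{-1}\sum_{l\in L}e_l$. Here $Q(v)=\|v\|^2=1-1/M$, $\sum_lv_l^2\delta_l=(1-2/M)\delta_i$, and $(v\cdot m)^2/Y=\delta_i^2/Y\le\eta^2$. The left side of (\ref{S1}) equals
$$p\,\bar\nu\left[\frac{(v\cdot x)^2}{\bar z}(1+\xi)^{p-1}\right]=(1+\alpha)\Big(1-\frac1M\Big)+2\gamma\Big(1-\frac2M\Big)\delta_i+O(p^3\eta^2).$$
Thus $\alpha+2\gamma\delta_i(M-2)/(M-1)\le O(p^3\eta^2)$. Subtracting (\ref{eq1}), we obtain
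$$\gamma\Big(\Delta-\frac{2\delta_i}{M-1}\Big)\le O(p^3\eta^2).$$
Since $\delta_i\le\Delta$, (\ref{gam}) shows that the left side is at least $\eta/128$. So $p^3\eta$ is bounded below by a positive absolute constant. This contradicts (\ref{eta}) when $C_0$ is large.
\end{proof}

\section*{Appendix 3. Necessity of the criterion}

We will use the elementary inequality
\begin{equation}\label{mono}
\rho(1-\rho)^p\ge\tfrac14\,\rho_*(1-\rho_*)^p\qquad\text{for }\ \frac1{4p}\le\rho\le\rho_*<1 .
\end{equation}
If $\rho\ge1/(p+1)$, it holds because $s(1-s)^p$ decreases on $[1/(p+1),1]$. Otherwise, first compare $\rho$ with $\min(\rho_*,1/(p+1))$, which lies in $[\rho,4\rho]$.

\begin{proof}[Proof of Theorem~\ref{main}.i]
Let $i$ be the weakest of the $k$ selected inputs, and let $m_0$ be the common share of the unselected ones. Write $\rho=\rho_i$, $u=u_i$, $\Delta=m_i-m_0$ and $m_i=1/(k+\tau)$, where $\tau>0$. Proposition~\ref{equal} and (\ref{classes}) give $u<1/2$, $\rho>1/(4p)$ and $k<4p$.

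The total share $A$ of the selected inputs satisfies $A\ge km_i>k/n$. Hence $m_0\le\tau m_i/(n-k)$. Also $\|m\|^2\ge A^2/k+(1-A)^2/(n-k)$, and this expression increases with $A$ for $A\ge k/n$. It follows that $Y\ge m_i^2D(\tau)$, so
\begin{equation}\label{rho}
\frac1{4p}<\rho\le\frac1{D(\tau)}\le\frac12 .
\end{equation}

\noindent\emph{Concentration of the input's contribution.} Let $P[G]=\nu[zG]/Y$, a probability measure, and let $r=\Delta x_i/z\in[0,1)$. Then
$$\rho':=P[r]=(1-u)\rho\ge\frac\rho2,\qquad \beta':=\frac{P[r^2]}{P[r]}=(1-u)\beta_i .$$
By (\ref{twoineq}), $\Var_P(r)/\rho'^2=\beta_i/\rho-1\le1/(p\rho)$. Chebyshev's inequality gives
\begin{equation}\label{cheb}
P[(1-r)^{p+1}]\le P(r\le\rho'/2)+e^{-p\rho'/2}\le\frac8{p\rho}.
\end{equation}

\noindent\emph{Symmetrization.} Let $I$ consist of $i$ and the unselected inputs, and let $\bar x$ be the mean of $x_l$ over $I$. Let $\mathcal G$ be the $\sigma$-field of events invariant under permutations of the coordinates in $I$. The function $z_0=z-\Delta x_i=z(1-r)$ is invariant under these permutations. So is the measure $(1-r)^{p+1}P$, whose density with respect to the input law is proportional to $z_0^{p+1}$. Put
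$$\vartheta=\frac{\Delta\bar x}{z_0},\qquad d=P[(1-r)^{p+1}\mid\mathcal G],\qquad r_1=P[r\mid\mathcal G],\qquad r_2=\frac{P[r^2\mid\mathcal G]}{r_1}\ge r_1 .$$
Where $r_1=0$, products containing the factor $r_1$ are read as zero.

Since $r(1-r)^p=(\Delta x_i/z_0)(1-r)^{p+1}$, invariance and Jensen's inequality give
$$\vartheta d=P[r(1-r)^p\mid\mathcal G]\ge r_1(1-r_2)^p .$$
Let $\chi(s)=s^{-1/2}(1-s)^{(p+1)/2}$. This function is convex and decreasing on $(0,1)$, being a product of two positive functions with these properties. Because $r_1\le r_2$, we have $\vartheta(1-r_1)\,d\ge r_1^2\chi(r_2)^2$. Apply Cauchy--Schwarz, and then Jensen's inequality for the probability measure $r_1P/\rho'$:
\begin{equation}\label{cs}
P[\vartheta(1-r_1)]\;P[d]\ge\big(P[r_1\chi(r_2)]\big)^2\ge\rho'^2\chi(\beta')^2 .
\end{equation}

\noindent\emph{Evaluation.} The first factor in (\ref{cs}) is
$$P[\vartheta(1-r)]=\frac{\Delta\,\nu[\bar x]}{Y}=\rho'\,\frac{m_i+(n-k)m_0}{(n-k+1)\,m_i}\le\rho'\,\frac{1+\tau}{n-k+1}.$$
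The second is bounded by (\ref{cheb}). Next, $\beta'\le\rho+(1-\rho)/p\le5\rho$ and $(1-1/p)^{p+1}\ge1/8$. Together with $\rho\le1/2$, these give $\chi(\beta')^2\ge(1-\rho)^p/(80\rho)$. Substituting in (\ref{cs}), we obtain
$$\frac{1+\tau}{n-k+1}\ge\frac{p\rho(1-\rho)^p}{1280}.$$
Let $t=\lfloor\tau\rfloor$. By (\ref{rho}), $D(t)\le D(\tau)\le1/\rho<4p$. Use $1+\tau\le2(1+t)$, $n-k+1\ge n/2$, and (\ref{mono}) with $\rho_*=1/D(t)$. This yields $\Gamma_k\ge1/20480>10^{-5}$.
\end{proof}

\section*{Appendix 4. Construction of the attractors}

\begin{proof}[Proof of Theorem~\ref{main}.ii]
Let $t$ attain the maximum in $\Gamma_k$, and put $D=D(t)$ and $s=k+t$. Since $D\le4p$, we have $s\le4p+2\sqrt{pn}$. For large $C_0$ this gives $ps/n\le1/100$. Let $x$ be the indicator of a uniformly random set of $s$ inputs. Let $\ell$ be the number of inactive inputs among $1,\dots,k$. Its distribution is proportional to $\binom k\ell\binom{n-k}{t+\ell}$.

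\vspace{2mm}
\noindent\emph{Candidate states.} For $0\le\delta\le\delta_1:=D/(16p)\le1/4$, define a probability vector $m(\delta)$ by
$$m_i=\frac{1-\delta}s\quad(i\le k),\qquad m_i=\frac{t+k\delta}{s(n-k)}\quad(i>k).$$
With $\omega=m(\delta)+b\one$, we have $s\,\omega\cdot x=\zeta_\ell:=\zeta_0-\theta\ell$, where
$$\theta=1-\delta-\frac{t+k\delta}{n-k}\in\Big[1-\delta-\frac{2s}n,\,1\Big],\qquad
\zeta_0=D-k\delta\Big(1-\frac t{n-k}\Big)\in[(1-\delta)D,\,D].$$
For $a\in\{p-1,p\}$, let $\Ex_a$ be the expectation under the input law reweighted by $\zeta_\ell^a$ and normalized. Let $\pi_\ell$ be the resulting distribution of $\ell$. The ratios
$$c_\ell=\frac{(\ell+1)\pi_{\ell+1}}{\pi_\ell}=(k-\ell)\,\frac{n-s-\ell}{t+\ell+1}\Big(1-\frac\theta{\zeta_\ell}\Big)^a\quad(\ell<k),\qquad c_k=0,$$
are nonincreasing in $\ell$. Hence $\Ex_a\ell=\Ex_ac_\ell\le c_0$. By Chebyshev's association inequality, $\Ex_a[\ell(\ell-1)]=\Ex_a[\ell c_\ell]\le(\Ex_a\ell)^2$. Moreover,
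$$1-\frac\theta{\zeta_0}\le\Big(1-\frac1D\Big)\Big(1+\frac{\delta+2s/n}{D-1}\Big)\le\Big(1-\frac1D\Big)\Big(1+\frac1{8p}+\frac1{50p}\Big).$$
Since $D\ge2$, this gives $(1-\theta/\zeta_0)^a\le3(1-1/D)^p$. Therefore
\begin{equation}\label{var}
\Var_a\ell\le\Ex_a\ell\le\frac{3kn}{t+1}\Big(1-\frac1D\Big)^p=\frac{3kD}{p\,\Gamma_k}<k\delta_1 .
\end{equation}

\noindent\emph{Existence.} At a weight vector proportional to $m(\delta)+b\one$, the normalized update $h/\sum_lh_l$ equals $m(\Phi(\delta))$, where $\Phi(\delta)=\Ex_p\ell/k$. The function $\Phi$ is continuous, and by (\ref{var}) it maps $[0,\delta_1]$ into itself. Choose a fixed point and scale $\omega$ so that $N=1$. This is an equilibrium. Since $\theta>0$, it has exactly $k$ selected inputs.

\vspace{2mm}
\noindent\emph{Stability.} From now on, $\Ex$ and $\Var$ refer to $a=p-1$, and $\zeta=\zeta_\ell$. Then
$$\nu[(v\cdot x)^2/z]=\frac{\Ex(v\cdot x)^2}{\Ex\zeta},\qquad Y=\frac{\Ex\zeta^2}{s^2\,\Ex\zeta},\qquad \Ex\zeta\ge(1-\delta_1)D-k\delta_1\ge\frac D2 .$$
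Both sides of (\ref{S0}) are quadratic forms invariant under permutations within each of the two blocks of inputs. The space $m^\perp$ therefore splits into three subspaces, orthogonal for both forms: the zero-sum vectors on the first block, the zero-sum vectors on the second, and the line spanned by $\one-\omega/Y$. On each subspace the two forms are proportional, so one test vector suffices.

For $v=e_1-e_2$, we have $Q(v)=2$ and $\Ex(v\cdot x)^2\le2\Ex\ell/k\le2\delta_1$. The left side of (\ref{S0}) is at most $4p\delta_1/D=1/4$.

For $v=e_{n-1}-e_n$, we have $Q(v)=2$ and $\Ex(v\cdot x)^2\le2s/(n-k)\le4s/n$. The left side is at most $4ps/n\le1/25$.

For $v=\one-\omega/Y$, use $\one\cdot x=s$ and $Q(\one)=1/B$ to get
$$p\,\nu\Big[\frac{(v\cdot x)^2}z\Big]=p\Big(\frac{s^2}{\Ex\zeta}-\frac1Y\Big)=\frac{p\,\theta^2\Var\ell}{Y(\Ex\zeta)^2},\qquad
Q(v)=\frac1B-\frac1Y=\frac{\theta^2k(1-k/n)}{s^2BY}.$$
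The last equality uses $Y-B=\|m\|^2-1/n=\theta^2k(1-k/n)/s^2$. By Cauchy--Schwarz, $s^2/n\le k+t^2/(n-k)$, so $Bs^2\le D$. Now (\ref{var}) gives
$$pBs^2\Var\ell\le\frac{kD^2}{16}<k\Big(1-\frac kn\Big)(\Ex\zeta)^2 .$$
Thus (\ref{S0}) is strict on all three subspaces, and the equilibrium is a hyperbolic attractor.
\end{proof}

\section*{Appendix 5. Evaluation of the criterion}

\begin{proof}[Proof of Corollary~\ref{single}]
\emph{i.} Put $B'=\min(b,1/p)+1/n\le2/p$. Let $k\ge2$ and $D=D(t)\le4p$, and set $a=B't^2$. Then $2+a\le D$. By (\ref{mono}),
$$D\Big(1-\frac1D\Big)^{-p}\le4(2+a)\Big(\frac{2+a}{1+a}\Big)^p\le4(2+a)\,2^pe^{-p\min(a,1)/4}.$$
Also $t+1\le(\sqrt{pa}+\sqrt2)/\sqrt{pB'}$. For $0\le a\le4p$, the quantity $(\sqrt{pa}+\sqrt2)(2+a)e^{-p\min(a,1)/4}$ is bounded by an absolute constant. Hence
$$\Gamma_k=O\big(2^p/\sqrt{p^3n^2B'}\big)\qquad\text{for all }k\ge2,$$
which is below $10^{-5}$ if $C_1$ is large. Apply Theorem~\ref{main}.i.

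\emph{ii.} Take $k=2$ and $t=\lfloor(pB)^{-1/2}\rfloor$. Then $D(t)=2+a$ with $a\le8b+2Bt^2\le10/p$, so $D(t)\le4p$. Further, $(1-1/D(t))^{-p}\ge2^p(1+a/2)^{-p}\ge e^{-5}2^p$. Thus $\Gamma_2\ge2e^{-5}\,2^p/\sqrt{p^3n^2B}$, which is at least $50$ if $c_1$ is small. Apply Theorem~\ref{main}.ii.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{capacity}]
Put $\Lambda=\log(n\sqrt B)=\frac12\log(n+bn^2)$. The hypotheses give $p/\Lambda\to\infty$ and $\log p=o(\Lambda)$, and $n\ge C_0p^4$ for large $n$.

For the lower bound, fix $0<\eta<1$ and let $k$ be the largest integer with $k+bk^2\le(1-\eta)p/\Lambda$. Since $b\le1$, we have $k\to\infty$ and $k+bk^2\sim(1-\eta)p/\Lambda$. Take $t=\lfloor B^{-1/2}\rfloor$. Then
$$k+bk^2\le D(t)\le k+bk^2+2\sqrt b\,k+2\sim(1-\eta)p/\Lambda .$$
For large $n$, it follows that $D(t)\le4p$ and $(1-1/D(t))^{-p}\ge e^{p/D(t)}\ge e^{(1+\eta)\Lambda}$. Since $(t+1)/n\ge e^{-\Lambda}$, we get $\Gamma_k\ge e^{\eta\Lambda}/p\to\infty$. Theorem~\ref{main}.ii gives a hyperbolic attractor with $k$ selected inputs. So $K\ge k$, and $\eta$ was arbitrary.

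For the upper bound, we now know that $K\ge2$. Theorem~\ref{main}.i with $k=K$ gives $\Gamma_K\ge10^{-5}$; let $t$ attain this maximum and put $D=D(t)$. From $Bt^2\le D\le4p$ and $B\le2\le p$, we get $t+1\le3\sqrt{p/B}$. Consequently
$$e^{p/(D-1)}\ge\Big(1-\frac1D\Big)^{-p}\ge\frac{10^{-5}\,np}{(t+1)D}\ge\frac{10^{-5}\,e^{\Lambda}}{12\sqrt p}.$$
Taking logarithms gives $K+bK^2\le D\le(1+o(1))\,p/\Lambda$.
\end{proof}

\end{document}
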